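\documentclass[aps,pra,twocolumn,longbibliography]{revtex4-1}
\usepackage{amsmath,amsthm,amssymb,bm,braket}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\MD}{\mathbb{M}_D}

\begin{document}
\title{Quadratic law for the capacity of variational quantum circuits\\ with large gates and small bond dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Covering-number bounds for variational quantum algorithms (VQAs) charge a trainable gate of dimension $D$ for all of its $D^2$ parameters, and so ask for about $TD^2$ training examples when the circuit has $T$ such gates. Here we show that the true cost of a large gate depends on how many gates act together. For circuits of bounded bond dimension, which include a single trainable layer and the matrix product state ansatz with a fixed number of bond qubits, the worst-case sample complexity is $\min\{T^2D,TD^2\}$ up to logarithmic factors. It is thus quadratic in the gate count and only linear in the gate dimension until $T$ reaches $D$. From that point on we determine it up to a constant factor. The upper bound holds for every data encoding and every bounded observable, and becomes $\tilde{\mathcal O}(T^2D^{2-1/L})$ for an arbitrary circuit with $L$ trainable layers. The lower bound uses fully trainable gates and entangled inputs that read single matrix entries at the Heisenberg limit. It survives gate sharing: one gate repeated on $T\leq\sqrt D$ registers has, up to a logarithm, the capacity of a layer of $T$ independent gates.
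\end{abstract}

\maketitle

\textit{Introduction.}---Variational quantum algorithms (VQAs) learn by tuning the gates of a parameterized circuit, or \textit{ansatz}~\cite{cerezo}. In several architectures the natural trainable unit is a block on many qudits. Tensor-network classifiers chain such blocks through a few shared wires~\cite{huggins}, and quantum convolutional networks repeat one block across the register~\cite{cong}. A block on $k$ qudits of dimension $d$ is a unitary of size $D=d^k$ with $D^2$ real parameters. Choosing $k$ therefore requires knowing how much training data these parameters consume.

Existing theory answers mainly by counting. Du, Tu, Yuan, and Tao~\cite{du} bounded the covering number of an ansatz with $T$ trainable gates and deduced a generalization error $\tilde{\mathcal O}(D\sqrt{T/n})$ from $n$ examples. They singled out the dependence on the gate size, and left open both lower bounds and the role of the positions of the gates. Ref.~\cite{caro} extended this approach to channels and shared gates. Refs.~\cite{datta,zhao} bounded pseudo-dimensions through the gate count, and Refs.~\cite{ohno,pacbayes} recently gave Rademacher bounds for Pauli rotations and PAC-Bayesian bounds. Closest to our work, Cheng, Hsieh, and Yeh~\cite{cheng} showed that two-outcome measurements on $\mathbb C^D$ have fat-shattering dimension $\mathcal O(D)$ at a fixed margin. Counting is therefore wasteful for one gate that acts on the whole system. For $T$ gates on separate registers, however, their bound is of order $D^T$. This leaves the question: `\textit{How many of the $D^2$ parameters of each gate can a circuit use to fit data?}'

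Here we answer it, up to one logarithm, for ans\"atze of bounded bond dimension. We first attach to every ansatz a bond dimension $\chi\in[1,D]$ that depends only on where the gates sit, and prove a generalization bound $\tilde{\mathcal O}(T\sqrt{\chi D/n})$. When $\chi T\ll D$, this improves on Ref.~\cite{du} by a factor $\sqrt{D/(\chi T)}$, up to logarithms. We next show that the unusual dependence on $T$ is real: a single layer of fully trainable gates shatters $\Omega(T^2D)$ suitably chosen inputs with a constant margin whenever $T\leq D$. For $T\geq D$ and bounded $\chi$, the two results meet at $\Theta(TD^2\ln(1+T/D))$. Both allow gate sharing. We apply them to matrix product state ans\"atze and convolutional layers.

\medskip
\textit{Capacity of VQAs.}---An ansatz is a qudit circuit made of arbitrary fixed unitary gates and $T$ trainable \textit{slots}, each on $k$ qudits ($T$ is called $N_{gt}$ in Ref.~\cite{du}). Slot $t$ carries the gate $U_{g(t)}$, where $\bm U=(U_1,\dots,U_G)$ ranges over $\mathcal U(D)^G$ and $G\leq T$. Without gate sharing, $G=T$. If $\hat U$ denotes the whole circuit, the hypotheses are
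\begin{equation}
h_{\bm U}(x)=\Tr\big(\hat U^\dagger O\hat U\rho_x\big).
\end{equation}
The encoded state $\rho_x$ and the observable $O$ may involve auxiliary qudits on which no gate acts.

\begin{definition}[Capacity]
For a sample $S=(x_1,\dots,x_n)$ and independent uniform signs $\sigma_i$, the Rademacher complexity is $\Rad_S=\frac1n\E\sup_{\bm U}\sum_i\sigma_ih_{\bm U}(x_i)$. The capacity of the ansatz is $\cC=\sup n\,\Rad_S^2$, where the supremum is over all samples, encodings, and observables with $\|O\|\leq1$.
\end{definition}

The capacity sets the number of examples that guarantees generalization. For an $L_1$-Lipschitz loss with values in $[0,C_1]$, with probability at least $1-\delta$, the expected and empirical risks of all hypotheses obey~\cite{mohri}
\begin{equation}\label{eq:gen}
\mathcal R-\hat{\mathcal R}_S\leq 2L_1\|O\|\sqrt{\frac{\cC}{n}}+3C_1\sqrt{\frac{\ln(2/\delta)}{2n}}.
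\end{equation}
In these terms Ref.~\cite{du} uses $TD^2$, times logarithmic factors, in place of $\cC$. To go below this value we measure how far the slots are from acting simultaneously.

\begin{definition}[Bond dimension]\label{def:bond}
A cut consists of a moment in the circuit, possibly after exchanging adjacent gates on disjoint qudits, and an assignment of each qudit to at most one gate. That gate must be either the last to act on the qudit before the moment or the first to act on it afterwards. Let $r_t$ count the qudits of slot $t$ that are not assigned to slot $t$. The bond dimension is $\chi=d^b$, where $b$ is the minimum of $\max_t\E\,r_t$ over all probability distributions on cuts.
\end{definition}

Four examples illustrate the definition. Fixed gates before and after the trainable part are unrestricted in all of them.
(i) A \textit{single layer}, in which all slots act at once on disjoint qudits, has $\chi=1$.
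(ii) In a \textit{matrix product state} ansatz, the slots form a staircase and each inherits $q$ qudits from its predecessor. Cutting before the first slot gives $\chi\leq d^q$, although the depth is $T$.
(iii) In a \textit{tree} ansatz, each slot passes at most half of its qudits directly to a later slot. Cutting after the last slot gives $\chi\leq\sqrt D$.
(iv) For $L$ trainable layers separated by arbitrary fixed gates, cutting in front of a random layer gives $\chi\leq D^{1-1/L}$.

Our first result is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
For any ansatz, let $P=GD^2$ be its parameter count and let $Q=T\lceil TD\chi\rceil$. Then
\begin{equation}\label{eq:upper}
\cC\leq 4e\ln\binom{P+Q}{P}.
\end{equation}
In particular, $\cC$ is at most $4eQ\ln(e+eP/Q)$ and at most $4eP\ln(e+eQ/P)$.
\end{theorem}

Up to a logarithm, the capacity is bounded by the smaller of $P$ and $Q\approx T^2D\chi$. A circuit with $L$ trainable layers has $\cC=\mathcal O(T^2D^{2-1/L}\ln D)$, and a tree has $\cC=\mathcal O(T^2D^{3/2}\ln D)$. Since always $L\leq T$, no arrangement of a fixed number of gates uses a constant fraction of their parameters as $D$ grows.

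The proof replaces each slot by about $TD\chi$ copies of the Choi state of its gate. Every prediction is the mean of an observable of bounded variance on these copies. A circuit that fits random labels therefore yields a quantum random access code, whose length is limited by the dimension of a symmetric subspace.

\textbf{Remark.} A better cover of the operators $\hat U^\dagger O\hat U$, the object studied in Ref.~\cite{du}, cannot give Theorem~\ref{thm:upper}. Already for one gate and a traceless reflection $O$, these operators form a Grassmannian whose log-covering number at a small constant scale is $\Theta(D^2)$~\cite{szarek}. Theorem~\ref{thm:upper} also holds when the fixed gates and the observable depend on $x$, as in data re-uploading. It holds for trainable channels with $P=GD^4$ (Appendix~\ref{app:ext}).

\medskip
\textit{Tightness of the bound.}---The factor $T^2$ in $Q$ says that adding gates may raise the capacity \textit{per gate}. The next theorem, proved in Appendix~\ref{app:lower}, shows that this happens. We call inputs $x_1,\dots,x_V$ \textit{shattered} if for all $y\in\{\pm1\}^V$ there is $\bm U$ with $y_ih_{\bm U}(x_i)\geq1/2$ for every $i$. Throughout, $c$ denotes a positive universal constant that may change from line to line.

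\begin{theorem}\label{thm:lower}
Let $D=d^k\geq2$, $1\leq G\leq T$, $P=GD^2$, and $Q=T^2D$. There is a single layer with at most $T$ slots, at most $G$ independent gates, no fixed gates, and no sharing if $G=T$, which for an observable with $O^2=\mathbb I$ shatters
\begin{equation}\label{eq:lower}
V\geq c\max\big\{P\ln(1+Q/P),\ D\ln D\big\}
\end{equation}
pure input states. Hence $\cC\geq V/4$. Moreover, there are a data distribution and a $1$-Lipschitz loss with values in $[0,1]$ for which every empirical risk minimizer satisfies, for all $n$,
\begin{equation}\label{eq:gap}
\E\big[\mathcal R-\hat{\mathcal R}_S\big]\geq\frac12\sqrt{\frac{V}{V+3n}}.
\end{equation}
\end{theorem}

For a single layer, Eqs.~(\ref{eq:upper}) and (\ref{eq:lower}) agree up to a universal constant when $Q\geq P$, and up to a factor $\mathcal O(\ln(eP/Q))$ when $Q<P$. They also agree for $T=1$, where $\cC=\Theta(D\ln D)$. Equation~(\ref{eq:gap}) shows that the resulting rate in Eq.~(\ref{eq:gen}) is attained by an actual learning problem.

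The mechanism is as follows. Unitarity forces the entries of a dense $B\times B$ block to have size about $1/\sqrt B$, too small to move a prediction. We construct a gate and a measurement that turn any chosen entry into an almost pure phase. A Greenberger--Horne--Zeilinger input then adds the phases of all $T$ slots, with signs selected by the data point, as in Heisenberg-limited metrology~\cite{glm}. Such signed sums have typical size $\sqrt{T/B}$, so $T$ of them can be set independently once $T\gtrsim B$. Taking $B\approx T$ and filling each gate with about $D/B$ blocks stores $T\cdot B^2\cdot D/B\approx T^2D$ labels.

\medskip
\textit{Capacity of tensor-network ans\"atze.}---The lower bound is not tied to one special circuit. It applies to each ansatz with independent gates and small bond dimension. Both corollaries below are proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:mps}
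Every ansatz without gate sharing and with $\chi^2<D$ has $\cC\geq c\chi^{-4}TD^2\ln(1+T/D)$. If in addition $\chi=\mathcal O(1)$, then
\begin{align*}
&\Omega(T^2D)\leq\cC\leq\mathcal O\big(T^2D\ln(eD/T)\big)&&\text{for }T\leq D,\\
&\cC=\Theta\big(TD^2\ln(1+T/D)\big)&&\text{for }T\geq D.
\end{align*}
\end{corollary}

Consider the staircase layout of Ref.~\cite[Appendix D]{du}, with $k$-qubit blocks that overlap in one qubit, and let the blocks be fully trainable with $k\geq3$. Then $\chi\leq2$. As long as there are at most $2^k$ blocks, the capacity is $T^22^k$ up to a factor $\mathcal O(k)$, whereas the parameter count is $T4^k$.

\medskip
\textit{Capacity of convolutional layers.}---A convolutional layer applies the same gate to $T$ disjoint registers. Sharing divides the parameter count by $T$, and for gates of fixed size the bound of Ref.~\cite{caro} grows only logarithmically with the number of repetitions. Large gates behave differently.

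\begin{corollary}\label{cor:share}
For $T\leq\sqrt D$, a convolutional layer has $\cC=\Omega(T^2D)$, while a layer of $T$ independent gates has $\cC=\mathcal O(T^2D\ln D)$. For $T\geq\sqrt D$, a convolutional layer has $\cC=\Theta(D^2\ln(1+T^2/D))$.
\end{corollary}

Thus tying up to $\sqrt D$ gates together saves at most a factor $\mathcal O(\ln D)$ in the worst case. Repetition first increases the capacity polynomially, and the logarithmic growth sets in only after $\sqrt D$ copies.

\medskip
\textit{Discussion and conclusions.}---We have determined how far the gate-size dependence in the generalization bound of Ref.~\cite{du} can be improved for ans\"atze of bounded bond dimension. Up to logarithms, its factor $D$ can be replaced by $\sqrt{D\min\{T,D\}}$, and by nothing smaller. These are worst-case statements. A particular encoding or a restricted gate family can have a much lower capacity, and the constant in Theorem~\ref{thm:lower} is very small because we have not optimized it.

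Two gaps remain. One is the logarithm between our bounds when $Q<P$. The other concerns deep circuits with arbitrary fixed gates, where $\chi$ can approach $D$. For $T\ll D$ we know only that their worst-case capacity lies between $\Omega(T^2D)$ and $\tilde{\mathcal O}(\min\{T^2D^{2-1/L},TD^2\})$. The converse task of storing a unitary in a Boolean oracle suggests that depth may matter: parallel queries fail there~\cite{lmw}, whereas a recent preprint gives an efficient adaptive algorithm~\cite{synthesis}. Whether adaptivity likewise lets a few unitaries store polynomially more than $D$ labels is open.

\clearpage
\appendix
\onecolumngrid

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We fix an input $x$ and an observable with $\|O\|\leq1$, and purify $\rho_x$ to $\ket\psi$. Let $\MD$ be the space of $D\times D$ matrices with the Hilbert--Schmidt inner product. Placing arbitrary matrices $Y_1,\dots,Y_T$ in the slots and applying the circuit to $\ket\psi$ gives a vector that is linear in each $Y_t$. We write it as $\Psi(Y_1\otimes\dots\otimes Y_T)$, where $\Psi$ is a linear map on $\MD^{\otimes T}$. For $A\subseteq[T]$, put $U_A=\bigotimes_{t\in A}U_{g(t)}$.

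The proof uses three lemmas. The first is the only place where the layout of the circuit enters.

\begin{lemma}\label{lem:cut}
For every $A\subseteq[T]$, every vector $\phi$, and every orthonormal basis $\{F\}$ of $\bigotimes_{t\in A}\MD$,
\begin{equation}
\sum_F\big|\langle\phi,\Psi(F\otimes U_{A^c})\rangle\big|^2\leq\chi^{|A|}\|\phi\|^2 .
\end{equation}
\end{lemma}

The second lemma evaluates the circuit on copies of Choi states. The estimator is a $U$-statistic~\cite{hoeffding}. Averaging over the copy that is used is the idea behind port-based teleportation~\cite{pbt} and convex splitting~\cite{convex}. For a single gate, Ref.~\cite{brzic} shows that $\mathcal O(D)$ stored copies suffice to apply it to a known input.

\begin{lemma}\label{lem:est}
Let $m=\lceil TD\chi\rceil$, $u_t=U_{g(t)}/\sqrt D\in\MD$, and $\Omega_{\bm U}=\bigotimes_{t=1}^Tu_t^{\otimes m}$. For every $x$ there is a Hermitian operator $X_x$, independent of $\bm U$, such that
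\begin{equation}
\langle\Omega_{\bm U},X_x\Omega_{\bm U}\rangle=h_{\bm U}(x)\quad\text{and}\quad\|X_x\Omega_{\bm U}\|^2\leq e\qquad\text{for all }\bm U.
\end{equation}
\end{lemma}

The third lemma is a version of Nayak's random access code bound~\cite{nayak}, which Aaronson introduced into learning theory~\cite{aaronson}. We need it for observables whose variance is bounded but whose norm is not.

\begin{lemma}\label{lem:rac}
Suppose that unit vectors $\Omega_{\bm U}$ span a space of dimension at most $K$, and that Hermitian operators $X_1,\dots,X_n$ satisfy $\langle\Omega_{\bm U},X_i\Omega_{\bm U}\rangle=h_{\bm U}(x_i)$ and $\|X_i\Omega_{\bm U}\|^2\leq v$ for all $i$ and $\bm U$. Then $n\,\Rad_S^2\leq4v\ln K$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let gate $g$ occupy $T_g$ slots. The vectors of Lemma~\ref{lem:est} lie in $\bigotimes_{g=1}^G\mathrm{Sym}^{mT_g}(\MD)$. The dimension of this space counts the monomials in $G$ groups of $D^2$ variables that have degree $mT_g$ in group $g$. These are monomials of degree $mT=Q$ in $P$ variables, so there are at most $K=\binom{P+Q}{P}$ of them. Lemma~\ref{lem:rac} with $v=e$ gives Eq.~(\ref{eq:upper}). The last two bounds follow from $\binom{N}{j}\leq(eN/j)^j$ with $j=Q$ and $j=P$.
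\end{proof}

\subsection{Proof of Lemma \ref{lem:cut}}
\begin{proof}
By Definition~\ref{def:bond} and averaging, some cut has $r:=\sum_{t\in A}r_t\leq b|A|$. The sum in the lemma is the squared norm of a linear functional, so we may choose the basis. We take
\begin{equation}
F=d^{-r/2}\bigotimes_{t\in A}(w_t\otimes E_t),
\end{equation}
where $E_t$ runs over the matrix units on the qudits assigned to slot $t$, and $w_t$ runs over the $d^{2r_t}$ generalized Pauli unitaries on its other qudits.

No gate acts on the qudits of $E_t$ between slot $t$ and the cut, so $E_t$ can be moved to the moment of the cut. Different slots are assigned disjoint qudits. Hence $\bigotimes_tE_t$ runs over all matrix units $\ket a\!\bra{a'}$ of one register, and
\begin{equation}
\langle\phi,\Psi(F\otimes U_{A^c})\rangle=d^{-r/2}\bra{\phi_w}\big(\ket a\!\bra{a'}\otimes\mathbb I\big)\ket{\psi_w}.
\end{equation}
Here $\psi_w$ is $\psi$ propagated forward to the cut and $\phi_w$ is $\phi$ propagated backward, with $w_t\otimes\mathbb I$ in each slot $t\in A$. Neither depends on $a,a'$. All gates involved are contractions, so $\|\psi_w\|\leq1$ and $\|\phi_w\|\leq\|\phi\|$. Write $\phi_w=\sum_a\ket a\otimes\phi_{w,a}$, and likewise for $\psi_w$. The Cauchy--Schwarz inequality gives $\sum_{a,a'}|\langle\phi_{w,a},\psi_{w,a'}\rangle|^2\leq\|\phi\|^2$. Summing over the $d^{2r}$ choices of $w$ yields $d^r\|\phi\|^2\leq\chi^{|A|}\|\phi\|^2$.
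\end{proof}

\subsection{Proof of Lemma \ref{lem:est}}
\begin{proof}
Let $u=\bigotimes_tu_t$ and $M=D^T\Psi^\dagger O\Psi$. Then $M$ is Hermitian and $\langle u,Mu\rangle=h_{\bm U}(x)$. For $\bm j\in[m]^T$, let $M^{(\bm j)}$ apply $M$ to the factors formed by copy $j_t$ of each $u_t$, and define
\begin{equation}
X_x=m^{-T}\sum_{\bm j\in[m]^T}M^{(\bm j)}.
\end{equation}
The $u_t$ are unit vectors, so each term has mean $h_{\bm U}(x)$ in $\Omega_{\bm U}$.

For the second moment, fix $\bm j,\bm j'$ and let $A=\{t:j_t=j'_t\}$. For $t\notin A$, the copy on which one of the two operators acts is left in the state $u_t$ by the other. With $u_{A^c}=\bigotimes_{t\notin A}u_t$, this gives
\begin{equation}
\big\langle M^{(\bm j)}\Omega_{\bm U},M^{(\bm j')}\Omega_{\bm U}\big\rangle
=\sum_F\big|\langle F\otimes u_{A^c},Mu\rangle\big|^2
=D^{|A|}\sum_F\big|\langle\Psi(F\otimes U_{A^c}),O\Psi(U_{[T]})\rangle\big|^2
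\leq(D\chi)^{|A|}.
\end{equation}
The second equality collects the factors $D^{2T}D^{-(T-|A|)}D^{-T}$, and the inequality is Lemma~\ref{lem:cut} with $\phi=O\Psi(U_{[T]})$. A uniformly random pair $(\bm j,\bm j')$ produces a given set $A$ with probability at most $m^{-|A|}$. Therefore
\begin{equation}
\|X_x\Omega_{\bm U}\|^2\leq\sum_{A\subseteq[T]}\Big(\frac{D\chi}{m}\Big)^{|A|}=\Big(1+\frac{D\chi}{m}\Big)^T\leq e.
\end{equation}
\end{proof}

\subsection{Proof of Lemma \ref{lem:rac}}
\begin{proof}
We first compare two states $\omega'$ and $\omega$ in which $X^2$ has mean at most $v$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:hell}
|\Tr X(\omega'-\omega)|=\big|\mathrm{Re}\Tr\big[(\sqrt{\omega'}-\sqrt\omega)X(\sqrt{\omega'}+\sqrt\omega)\big]\big|\leq2\sqrt v\,\|\sqrt{\omega'}-\sqrt\omega\|_2 .
\end{equation}
Let $(p_a,\ket{\alpha_a})$ and $(q_{a'},\ket{\beta_{a'}})$ be the eigenpairs of $\omega'$ and $\omega$. Jensen's inequality with weights $p_a|\langle\alpha_a|\beta_{a'}\rangle|^2$ bounds the relative entropy from below:
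\begin{equation}\label{eq:rel}
H(\omega'\|\omega)\geq-2\ln\Tr\big(\sqrt{\omega'}\sqrt\omega\big)\geq2-2\Tr\big(\sqrt{\omega'}\sqrt\omega\big)=\|\sqrt{\omega'}-\sqrt\omega\|_2^2 .
\end{equation}

For each $\sigma\in\{\pm1\}^n$, let $\bm U(\sigma)$ attain the supremum in $\Rad_S$, and prepare a register $\mathsf M$ in the state $\Omega_{\bm U(\sigma)}$. Let $\omega$ be the average state of $\mathsf M$, and let $\omega_{i,s}$ be its average given $\sigma_i=s$. The mutual information between $\sigma_i$ and $\mathsf M$ is $I_i=\frac12\sum_{s=\pm1}H(\omega_{i,s}\|\omega)$. Data processing, the independence of the signs, and the chain rule give
\begin{equation}
\sum_iI_i\leq\sum_iI(\sigma_i:\mathsf M\,\sigma_{<i})=I(\sigma:\mathsf M)\leq\ln K.
\end{equation}
By Eqs.~(\ref{eq:hell}) and (\ref{eq:rel}) and the concavity of the square root,
\begin{equation}
\Rad_S=\frac1n\sum_i\frac12\sum_{s=\pm1}s\Tr X_i(\omega_{i,s}-\omega)\leq\frac2n\sum_i\sqrt{vI_i}\leq2\sqrt{\frac{v\ln K}{n}} .
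\end{equation}
\end{proof}

\subsection{Data re-uploading and trainable channels}\label{app:ext}
The operator $X_x$ is built separately for each $x$, and $\Omega_{\bm U}$ does not involve $x$. The observable and the values of the fixed gates may therefore depend on $x$, provided that the layout does not.

For trainable channels, let $U_g:\mathbb C^D\to\mathbb C^D\otimes\mathbb C^{D^2}$ be a Stinespring isometry, and give each slot its own environment. The isometry still has Hilbert--Schmidt norm $\sqrt D$, and it lies in a space of dimension $D^4$. In Lemma~\ref{lem:cut} we use the basis $F\otimes\ket\alpha$, where $\alpha$ labels the environments of the slots in $A$. For fixed $\alpha$, the proof above applies to the component $\phi_\alpha$ of $\phi$, because it uses only that the remaining gates are contractions. Since $\sum_\alpha\|\phi_\alpha\|^2=\|\phi\|^2$, the lemma is unchanged. The rest of the proof then holds with $P=GD^4$.

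\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

The proof combines two lemmas. The first packs $B^2$ separately readable phases into a unitary of dimension $4B$.

\begin{lemma}\label{lem:gadget}
For $p,q\in[B]$ and $s=\pm1$, there are unit vectors $\ket{v^s_{pq}}\in\mathbb C^{4B}$ and diagonal sign matrices $R_{pq}$ with the following property. For every $\Theta\in\mathbb R^{B\times B}$ with $\|\Theta\|\leq\eta\leq1/2$, some $U\in\mathcal U(4B)$ satisfies
\begin{equation}\label{eq:gadget}
\Big|\bra{v^{-s}_{pq}}U^\dagger R_{pq}U\ket{v^s_{pq}}-e^{is\Theta_{pq}}\Big|\leq\eta\,\Theta_{pq}^2\qquad\text{for all }p,q,s.
\end{equation}
\end{lemma}

The second encodes many labels in signed sums of small angles. Its triangular sign patterns are adapted from the coin-weighing constructions of Refs.~\cite{lindstrom,bshouty}. We add a randomization, which will control the operator norm required by Lemma~\ref{lem:gadget}.

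\begin{lemma}\label{lem:code}
Let $G\leq T$ be powers of two, let $\tau=T^2/G$, and let $J\geq1$ be an integer such that $\Lambda:=8^J\leq\sqrt T$. There are a map $g$ that assigns each of the $G$ gates to $T/G$ slots, and at least $GJ/2$ vectors $s^{(i)}\in\{\pm1\}^T$, with the following property. For any angles $\varphi_i$, there is a random vector $\theta\in\mathbb R^G$ such that
\begin{enumerate}
\item[(a)] $\sum_ts^{(i)}_t\theta_{g(t)}$ is always within $\pi/8$ of $\varphi_i$ modulo $2\pi$, for every $i$;
\item[(b)] $\sum_t\theta_{g(t)}^2\leq\Lambda^2$ always;
\item[(c)] $\E\,e^{\lambda\theta_g}\leq e^{\lambda^2\Lambda^2/(2\tau)}$ for every gate $g$ and every $\lambda\in\mathbb R$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We obtain the two terms of Eq.~(\ref{eq:lower}) from separate constructions and use the better one. Observables are extended by the identity to unused levels of the qudits.

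\textit{\underline{The term $D\ln D$.}} Use one slot, and choose $l$ with $D/2<2^l\leq D$. Take the $N=l2^l$ inputs $\ket i\ket a$, where $i\in[l]$ is auxiliary and $a\in\{0,1\}^l$ enters the slot. Let $O\ket i\ket a=(-1)^{a_i}\ket i\ket a$. Distinct permutation gates give distinct $\pm1$ patterns on these inputs, and there are $(2^l)!\geq2^{N/2}$ of them. If no set of more than $N/10$ inputs were shattered, the Sauer--Shelah lemma~\cite{mohri} would allow at most $\sum_{j\leq N/10}\binom Nj\leq(10e)^{N/10}<2^{N/2}$ patterns. Hence $V>N/10\geq cD\ln D$.

\textit{\underline{Parameters for the term $P\ln(1+Q/P)$.}} This function is increasing in $P$ and in $Q$ and is homogeneous of degree one. Rounding $G$ and $T$ down to powers of two thus loses at most a factor of four, and we assume that this has been done. Put $\tau=T^2/G$, so that $Q/P=\tau/D$ and $G\leq T\leq\tau$. Let $w_0=2^{60}$. If $\tau<w_0$, then $P\ln(1+Q/P)\leq Q\leq w_0^2D$, and the first construction suffices. Assume now that $\tau\geq w_0$ and $D\geq4$, and set
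\begin{equation}
B=\min\big\{\lfloor D/4\rfloor,\lfloor\tau/w_0\rfloor\big\},\quad w=\tau/B\geq w_0,\quad J=\Big\lfloor\frac{\log_2w}{60}\Big\rfloor,\quad\Lambda=8^J,\quad\eta=7\Lambda w^{-1/4}.
\end{equation}
Then $J\geq1$ and $\Lambda\leq w^{1/20}\leq\sqrt T$, so Lemma~\ref{lem:code} applies. Also
\begin{equation}\label{eq:small}
\eta\leq\eta\Lambda^2\leq7w^{-1/10}\leq7/64.
\end{equation}

\textit{\underline{Inputs and observable.}} Choose $\lfloor D/(4B)\rfloor$ disjoint coordinate blocks of dimension $4B$ in $\mathbb C^D$. An \textit{address} $a=(\beta,p,q)$ consists of a block $\beta$ and two indices $p,q\in[B]$. Let $\ket{v_a^s}$ and $R_a$ be the objects of Lemma~\ref{lem:gadget} placed in block $\beta$, with $R_a$ equal to the identity outside that block. We use an auxiliary address register and an auxiliary qubit. For each address $a$ and each vector $s=s^{(i)}$ of Lemma~\ref{lem:code}, the input state and the common observable are
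\begin{equation}
\ket{x_{a,i}}=\ket a\otimes\frac1{\sqrt2}\Big(\ket0\bigotimes_{t=1}^T\ket{v_a^{s_t}}+\ket1\bigotimes_{t=1}^T\ket{v_a^{-s_t}}\Big),\qquad
O=\sum_a\ket a\!\bra a\otimes\big(\ket0\!\bra1+\ket1\!\bra0\big)\otimes R_a^{\otimes T}.
\end{equation}
For the single layer $\bigotimes_tU_{g(t)}$, the prediction is
\begin{equation}\label{eq:product}
h_{\bm U}(x_{a,i})=\mathrm{Re}\prod_{t=1}^T\bra{v_a^{-s_t}}U_{g(t)}^\dagger R_aU_{g(t)}\ket{v_a^{s_t}}.
\end{equation}

\textit{\underline{Fitting the labels.}} Let labels $y_{a,i}=\pm1$ be given. We use block-diagonal gates, so it suffices to treat one block. For each of its addresses, apply Lemma~\ref{lem:code} independently, with $\varphi_i=0$ if $y_{a,i}=1$ and $\varphi_i=\pi$ otherwise. Collect the resulting angles into $B\times B$ matrices $\Theta_1,\dots,\Theta_G$, where $(\Theta_g)_{pq}$ is the angle $\theta_g$ drawn for $(p,q)$.

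Each $\Theta_g$ has independent entries that obey (c). For real unit vectors $z,z'$, the variable $z^\top\Theta_gz'$ therefore obeys (c) as well, and it exceeds $\zeta>0$ with probability at most $e^{-\tau\zeta^2/(2\Lambda^2)}$. The unit sphere of $\mathbb R^B$ has a $1/4$-net of at most $9^B$ points, and $\|\Theta_g\|$ is at most twice the maximum of $z^\top\Theta_gz'$ over this net~\cite{vershynin}. Take $\zeta^2=2\Lambda^2(5B+\ln G)/\tau$. A union bound gives
\begin{equation}
\Pr\big[\max_g\|\Theta_g\|>2\zeta\big]\leq G\cdot81^Be^{-5B-\ln G}<1.
\end{equation}
Since $G\leq\tau=wB$, we have $5B+\ln G\leq B(6+\ln w)\leq6B\sqrt w$, and so $2\zeta\leq2\sqrt{12}\,\Lambda w^{-1/4}\leq\eta$. We fix an outcome with $\|\Theta_g\|\leq\eta$ for all $g$, and take $U_g$ on this block from Lemma~\ref{lem:gadget}.

All factors in Eq.~(\ref{eq:product}) have modulus at most one, so their errors add at worst. By Eq.~(\ref{eq:gadget}), property (b), and Eq.~(\ref{eq:small}),
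\begin{equation}
\Big|h_{\bm U}(x_{a,i})-\cos\Big(\sum_ts_t(\Theta_{g(t)})_{pq}\Big)\Big|\leq\eta\sum_t(\Theta_{g(t)})_{pq}^2\leq\frac7{64}.
\end{equation}
Property (a) now gives $y_{a,i}h_{\bm U}(x_{a,i})\geq\cos(\pi/8)-7/64>1/2$. The inputs are shattered.

\textit{\underline{Counting the inputs.}} Their number is
\begin{equation}
V\geq\Big\lfloor\frac{D}{4B}\Big\rfloor B^2\,\frac{GJ}{2}\geq c\,GDB\ln w .
\end{equation}
If $B=\lfloor D/4\rfloor$, then $B\geq D/8$ and $w\geq\max\{2,2\tau/D\}\geq1+\tau/D$, so $V\geq cP\ln(1+Q/P)$. Otherwise $B\geq\tau/(2w_0)$, and $V\geq cGD\tau=cQ\geq cP\ln(1+Q/P)$.

It remains to treat $D\in\{2,3\}$ with $\tau\geq w_0$. Take $w=\tau$, define $J$ as before, and use a single address on two levels, with $R=\mathrm{diag}(1,-1)$ and $\ket{v^s}=(\ket0-is\ket1)/\sqrt2$. The real rotation $U$ by the angle $\theta/2$ satisfies $\bra{v^{-s}}U^\dagger RU\ket{v^s}=e^{is\theta}$ exactly. Property (a) alone then shatters $GJ/2\geq cP\ln(1+Q/P)$ inputs. This proves Eq.~(\ref{eq:lower}).

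\textit{\underline{Capacity and generalization error.}} The sample formed by the shattered inputs has $\Rad_S\geq1/2$, so $\cC\geq V/4$. For Eq.~(\ref{eq:gap}), draw $x$ uniformly from these inputs, let $y$ be an independent uniform sign, and use the loss $\ell(h,y)=\min\{1,\max\{0,1/2-yh\}\}$. Because $\ell(h,1)+\ell(h,-1)=1$, every hypothesis has $\mathcal R=1/2$. Let $Y_x$ be the sum of the labels observed at $x$. The hypothesis that fits the majority labels has empirical risk $1/2-\sum_x|Y_x|/(2n)$, and an empirical risk minimizer does at least as well. With $\mu=n/V$, we have $\E Y_x^2=\mu$ and $\E Y_x^4\leq\mu+3\mu^2$. H\"older's inequality gives
\begin{equation}
\E|Y_x|\geq\frac{(\E Y_x^2)^{3/2}}{(\E Y_x^4)^{1/2}}\geq\frac{\mu}{\sqrt{1+3\mu}},
\end{equation}
and summing over the $V$ inputs yields Eq.~(\ref{eq:gap}).
\end{proof}

\subsection{Proof of Lemma \ref{lem:gadget}}
\begin{proof}
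Write $\mathbb C^{4B}=\mathbb C^4\otimes\mathbb C^B$ and put $\ket{v_{pq}^s}=(\ket{1,p}-is\ket{2,q})/\sqrt2$. Let $R_{pq}$ equal $+1$ on $\ket{1,p}$, on $\ket{2,q'}$ for $q'\neq q$, and on all $\ket{3,q'}$. Let it equal $-1$ on the remaining basis vectors.

Given $\Theta$, set $\kappa=\sqrt{1-\eta^2}$ and $Z=\Theta/(2\kappa)$. As $2\kappa\geq\sqrt3$, we have $\|Z\|\leq\eta$. Define
\begin{align}
U\ket{1,p}&=\kappa\ket{1,p}+\sum_qZ_{pq}\ket{2,q}+\ket3\otimes\sqrt{\eta^2\mathbb I-ZZ^\top}\ket p,\\
U\ket{2,q}&=\kappa\ket{2,q}-\sum_pZ_{pq}\ket{1,p}+\ket4\otimes\sqrt{\eta^2\mathbb I-Z^\top Z}\ket q.
\end{align}
Each of the two families has Gram matrix $(\kappa^2+\eta^2)\mathbb I=\mathbb I$, and the inner products between them are $-\kappa Z_{pq}+\kappa Z_{pq}=0$. Hence $U$ extends to a unitary.

Fix $p,q$ and let $z=Z_{pq}$. The signs were chosen so that
\begin{equation}
R_{pq}U\ket{1,p}=U\ket{1,p}-2z\ket{2,q},\qquad R_{pq}U\ket{2,q}=-U\ket{2,q}-2z\ket{1,p}.
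\end{equation}
The compression of $U^\dagger R_{pq}U$ to the span of $\ket{1,p}$ and $\ket{2,q}$ is therefore
\begin{equation}
\begin{pmatrix}1-2z^2&-2\kappa z\\-2\kappa z&-1+2z^2\end{pmatrix},\qquad\text{which gives}\qquad
\bra{v_{pq}^{-s}}U^\dagger R_{pq}U\ket{v_{pq}^s}=1+2is\kappa z-2z^2 .
\end{equation}
No other entry of $Z$ appears. By Taylor's theorem, $e^{is\Theta_{pq}}=e^{2is\kappa z}$ differs from $1+2is\kappa z-2\kappa^2z^2$ by at most $\frac43|z|^3$. The left side of Eq.~(\ref{eq:gadget}) is thus at most $2\eta^2z^2+\frac43|z|^3\leq\frac73\eta z^2\leq\eta\Theta_{pq}^2$, where we used $|z|\leq\eta\leq1/2$ and $z^2\leq\Theta_{pq}^2/3$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:code}}
\begin{proof}
We start with a fact about one variable. For any $\alpha_0,\dots,\alpha_{J-1}\in\mathbb R$, there is $\xi\in\mathbb R$ such that $8^{-j}\xi$ is within $\pi/8$ of $\alpha_j$ modulo $2\pi$ for all $j$. Indeed, begin with $\xi=\alpha_0$. At step $j\geq1$, adding an integer multiple of $2\pi8^{j-1}$ to $\xi$ preserves the earlier conditions and shifts $8^{-j}\xi$ by any desired multiple of $\pi/4$, which suffices to meet condition $j$. The set of solutions has period $\Lambda_0=2\pi8^{J-1}\leq\Lambda$, so it contains a point of $[0,\Lambda_0)$ and a point of $[-\Lambda_0,0)$. Choosing between these two with suitable probabilities gives a random solution with mean zero and $|\xi|\leq\Lambda$.

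Let $T=2^\nu$ and $G=2^\gamma$. Label the slots by $t\in\{\pm1\}^\nu$, and let $g(t)\in\{\pm1\}^\gamma$ consist of the first $\gamma$ coordinates of $t$. Write $t^A=\prod_{l\in A}t_l$. The family $\mathcal F=\{A\subseteq[\gamma]:|A|\geq\gamma/2\}$ has at least $G/2$ members. For $A\in\mathcal F$, the set $A\cup\{\gamma+1,\dots,\nu\}$ contains at least $\nu/2\geq3J$ coordinates. For each $0\leq j<J$, we can therefore choose a $\pm1$-valued function $f_{A,j}$ of these coordinates whose mean is $8^{-j}$. With the index $i=(A,j)$, define
\begin{equation}
s^{(A,j)}_t=t^Af_{A,j}(t),\qquad\theta_g=\frac1T\sum_{A\in\mathcal F}\xi_A\,g^A,
\end{equation}
where the numbers $\xi_A$ are still to be chosen. The function $s^{(A,j)}$ does not depend on the coordinates in $[\gamma]\setminus A$, so it is orthogonal to $t^{A'}$ for every $A'\subseteq[\gamma]$ that is not contained in $A$. Consequently,
\begin{equation}
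\sum_ts_t^{(A,j)}\theta_{g(t)}=8^{-j}\xi_A+\sum_{A'\in\mathcal F,\ A'\subsetneq A}c_{A,j,A'}\,\xi_{A'}
\end{equation}
for some fixed coefficients $c_{A,j,A'}$.

We draw the $\xi_A$ one at a time, in order of increasing $|A|$. When $A$ is reached, the last sum is already known for every $j$. The one-variable fact lets us draw $\xi_A$ so that (a) holds for all $(A,j)$, so that $|\xi_A|\leq\Lambda$, and so that $\xi_A$ has mean zero given the earlier draws. Parseval's identity gives $\sum_t\theta_{g(t)}^2=T^{-1}\sum_A\xi_A^2\leq G\Lambda^2/T\leq\Lambda^2$, which is (b). Finally, $\theta_g$ is a sum of at most $G$ martingale differences, each bounded by $\Lambda/T$ in absolute value. Hoeffding's lemma, applied conditionally to each of them, gives $\E e^{\lambda\theta_g}\leq e^{\lambda^2G\Lambda^2/(2T^2)}$, which is (c).
\end{proof}

\section{Proofs of Corollaries \ref{cor:mps} and \ref{cor:share}}\label{app:cor}

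\begin{proof}[Proof of Corollary \ref{cor:mps}]
By Definition~\ref{def:bond}, some cut has $\sum_tr_t\leq bT$. At this cut, the number $T'$ of slots with $r_t\leq2b$ is at least $T/2$. Each of these slots is assigned at least $k'=k-\lfloor2b\rfloor$ qudits. The assumption $\chi^2<D$ gives $k'\geq1$, and $D'=d^{k'}$ satisfies $D/\chi^2\leq D'\leq D$.

Let each of these $T'$ slots act nontrivially only on $k'$ of its assigned qudits, and set all other slots to the identity. The nontrivial parts can be moved to the cut, so the circuit becomes $W_2(U_1\otimes\dots\otimes U_{T'}\otimes\mathbb I)W_1$, with fixed unitaries $W_1,W_2$ and arbitrary $U_t\in\mathcal U(D')$. Take the inputs $\ket x$ and the observable $O$ of Theorem~\ref{thm:lower} for $T'$ independent gates of dimension $D'$, with all unused qudits in $\ket0$. Replace them by $W_1^\dagger\ket x$ and $W_2OW_2^\dagger$. The predictions are then those of the single layer, and so
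\begin{equation}
\cC\geq cT'D'^2\ln(1+T'/D')\geq\frac c4\,\chi^{-4}TD^2\ln(1+T/D).
\end{equation}
For $T\leq D$, we have $\ln(1+T/D)\geq(T/D)\ln2$, which gives the term $T^2D$. The upper bounds are the last two bounds of Theorem~\ref{thm:upper}, with $P=TD^2$ and $T^2D\leq Q\leq2\chi T^2D$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:share}]
Both layers have $\chi=1$ and $Q=T^2D$. For independent gates, $P/Q\leq D$, and Theorem~\ref{thm:upper} gives $\cC=\mathcal O(T^2D\ln D)$. For the convolutional layer, $P=D^2$. Apply Theorem~\ref{thm:lower} with $G=1$, and let the observable act as the identity on any slots that the construction does not use. This gives $\cC\geq cD^2\ln(1+T^2/D)$, which is $\Omega(T^2D)$ for $T\leq\sqrt D$. For $T\geq\sqrt D$, it matches the upper bound $4eP\ln(e+eQ/P)$.
\end{proof}

\end{document}
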